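# A COUNTEREXAMPLE AND A SHORT CORRECTED CONVERGENCE PROOF FOR A TRUST REGION-LINE SEARCH PROJECTED EXACT PENALTY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the global convergence theorem of Ahmadzadeh and Mahdavi-Amiri for their projected $\ell_1$-exact penalty algorithm. The theorem is false as stated. On a linear program in two variables that satisfies all of its assumptions, the algorithm converges to a point that is neither a first-order point nor an infeasible stationary point. We then modify the algorithm. The original trial steps may be kept, but they are tested against one explicit direction, and the activity tolerance, penalty update and stopping tests are changed. For the modified algorithm, we give a short, self-contained proof of the full conclusion of the theorem. We assume only twice continuously differentiable functions and iterates lying in a compact set on which the linear independence constraint qualification holds.

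**Keywords.** Counterexample; Exact penalty function; Global convergence; Projected direction; Trust region.

## 1. INTRODUCTION

Exact penalty methods solve a constrained problem by minimizing a single nonsmooth function. Coleman and Conn [6] minimized the $\ell_1$-exact penalty function using horizontal, vertical and dropping steps built from the nearly active constraints. Ahmadzadeh and Mahdavi-Amiri [1] combined these steps with a trust region and a penalty update based on Cauchy points. We call their method [1, Algorithm 1] *Algorithm AM*. Their main result [1, Theorem 3.1] asserts that every run stops at, or has as a limit point, a first-order point of the penalty function or an infeasible stationary point.

Our aim was to simplify the proof of that theorem. This cannot be done for the theorem as stated, because it is false (Theorem 3.1 below). We prove instead that its entire conclusion holds for a safeguarded version of the algorithm (Theorem 4.1). The proof uses three short lemmas and no external convergence result, whereas the analysis in [1] uses eleven lemmas. It also dispenses with the assumptions that the Hessian approximations are bounded and that certain stationary points are finite in number.

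The counterexample is an instance of jamming, which goes back to Wolfe [9]. Apkarian, Noll and Ravanbod [2] showed that Cauchy steps can fail on convex polyhedral functions. Our example exhibits the same phenomenon under the particular rules of Algorithm AM.

The repair also draws on known ideas. Descent based on the linearized penalty function is due to Fletcher [7] and others. Automatic choice of the penalty parameter appears in Mayne and Maratos [8], and our test is a relative of the steering rules in [4, 5]. Monotonicity of a shifted penalty function is used by Burke, Curtis and Wang [3]. The safeguard acts like a spacer step in the sense of Zangwill [10]. Reducing the activity tolerance until the active gradients are well conditioned is a standard device of gradient projection methods. We combine these ideas through a closed-form direction that needs only the QR decomposition already computed in [1], and no linear or quadratic program.

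Section 2 recalls the claim of [1] and presents the modified algorithm. Section 3 gives the counterexample, and Section 4 proves global convergence of the modified algorithm. Section 5 concludes.

**Notations:** The Euclidean norm is $\|\cdot\|$, and $\Pi(t)$ is the point of $[0,1]$ nearest to $t\in\mathbb R$. We write $\phi(t):=\max\{-t,0\}$. This function is convex and 1-Lipschitz, and $\phi(t)\ge -yt$ for all $y\in[0,1]$. A matrix with no columns has full column rank, and empty sums are zero.

## 2. ALGORITHM

Consider
$$\min_x\ f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\quad i=1,\dots,m,\tag{NLP}$$
where $f,c_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Put
$$h(x):=\sum_{i=1}^m\phi(c_i(x)),\qquad p(x;\mu):=\mu f(x)+h(x),$$
$$\mathrm{AC}(x,\varepsilon):=\{i:|c_i(x)|\le\varepsilon\},\qquad \mathrm{VC}(x,\varepsilon):=\{i:c_i(x)<-\varepsilon\}.$$
The *linear independence constraint qualification* (LICQ) holds at $x$ if the gradients $\nabla c_i(x)$, $i\in\mathrm{AC}(x,0)$, are linearly independent. The following definition restates those of [1].

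**Definition 2.1.** A point $x$ is a *stationary point* of $p(\cdot;\mu)$ if there is $y\in\mathbb R^m$ with
$$\mu\nabla f(x)=\sum_{i=1}^m y_i\nabla c_i(x),\qquad \phi(c_i(x))=-y_ic_i(x),\quad i=1,\dots,m.\tag{2.1}$$
It is a *first-order point* if $y$ can be taken in $[0,1]^m$. It is an *infeasible stationary point* if $h(x)>0$ and all directional derivatives of $h$ at $x$ are nonnegative.

The second condition in (2.1) says that $y_i=1$ if $c_i(x)<0$ and $y_i=0$ if $c_i(x)>0$. Hence a feasible first-order point with $\mu>0$ is a Karush-Kuhn-Tucker (KKT) point of (NLP), with multipliers $y/\mu$. An infeasible first-order point with $\mu=0$ is an infeasible stationary point, because for $t\downarrow0$,
$$h(x+td)\ge-\sum_i y_ic_i(x+td)=h(x)+o(t).$$

At an iterate $x_k$ with tolerance $\varepsilon_k$, write $\mathrm{AC}_k:=\mathrm{AC}(x_k,\varepsilon_k)$ and $\mathrm{VC}_k:=\mathrm{VC}(x_k,\varepsilon_k)$. Iteration $k$ is called *infeasible* if $\mathrm{VC}_k\ne\emptyset$. The matrix $A_k$ has columns $\nabla c_i(x_k)$, $i\in\mathrm{AC}_k$, and the columns of $Z_k$ form an orthonormal basis of the null space of $A_k^T$.

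The assumptions of [1, Theorem 3.1] are as follows.

- **(A1)** The closure of the set of iterates lies in a bounded open convex set $\mathscr X$, on which $f$ and the $c_i$ are twice continuously differentiable.
- **(A2)** The projected Hessian approximations are bounded.
- **(A3)** The second derivatives of $f$ and the $c_i$ are bounded on $\mathscr X$.
- **(A4)** Every $A_k$ has full column rank, and LICQ holds on $\mathscr X$.
- **(A5)** For each $\mu\in[0,1]$, only finitely many stationary points of $p(\cdot;\mu)$ in $\mathscr X$ fail to be first-order points.

The theorem claims that, from any starting point, exactly one of the following occurs.

- **(T1)** The algorithm stops at a first-order point of the penalty function or at an infeasible stationary point.
- **(T2)** The run is infinite, all sufficiently late iterations are infeasible, and some limit point is an infeasible stationary point.
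- **(T3)** The run is infinite, $\mu_k=\bar\mu>0$ for all large $k$, and some limit point is a first-order point of $p(\cdot;\bar\mu)$.

We now construct the safeguard. Suppose that $A_k$ has full column rank. For $\mu\ge0$, define the gradient and the least squares multipliers
$$g:=\mu\nabla f(x_k)-\sum_{i\in\mathrm{VC}_k}\nabla c_i(x_k),\qquad \lambda:=(A_k^TA_k)^{-1}A_k^Tg,$$
so that $g=A_k\lambda+Z_kZ_k^Tg$. For $i\in\mathrm{AC}_k$, put
$$y_i:=\Pi\big(\lambda_i-c_i(x_k)\big),\qquad z_i:=y_i-\lambda_i.\tag{2.2}$$
Set $y_i:=1$ for $i\in\mathrm{VC}_k$, and $y_i:=0$ for all remaining indices. With $z:=(z_i)_{i\in\mathrm{AC}_k}$, the direction and its associated stationarity measure are
$$s_k(\mu):=-Z_kZ_k^Tg+A_k(A_k^TA_k)^{-1}z,\qquad \sigma_k(\mu):=\big(\|Z_k^Tg\|^2+\|z\|^2\big)^{1/2}.\tag{2.3}$$

This formula contains all three kinds of step. Its first term is horizontal. If $\lambda_i-c_i(x_k)\in[0,1]$, then $z_i=-c_i(x_k)$, which gives a vertical step. If $c_i(x_k)=0$ and $\lambda_i\notin[0,1]$, then $z_i$ gives a dropping step.

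---

**Algorithm S** (safeguarded projected exact penalty algorithm).

Choose $x_0\in\mathbb R^n$, $\mu_{-1}>0$, $\varepsilon_{-1}\in(0,\tfrac12]$ and $\nu\in(0,1)$. For $k=0,1,\dots$:

1. Let $\varepsilon_k$ be the first of $\varepsilon_{k-1},\varepsilon_{k-1}/2,\varepsilon_{k-1}/4,\dots$ for which the resulting matrix $A_k$ satisfies $\|A_kq\|\ge\varepsilon_k\|q\|$ for all $q$.
2. Stop if $h(x_k)=0$ and $\sigma_k(\mu_{k-1})=0$, or if $h(x_k)>0$ and $\sigma_k(0)=0$.
3. If
$$\sigma_k(\mu_{k-1})<\mu_{k-1}h(x_k),\tag{2.4}$$
choose $\mu_k\in(0,\mu_{k-1}/2]$. Such a reduction is also permitted in any infeasible iteration. If no reduction is made, set $\mu_k=\mu_{k-1}$. Write $s_k:=s_k(\mu_k)$ and $\sigma_k:=\sigma_k(\mu_k)$.
4. Choose any trial point $x_k^+$.
5. Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $x=x_k^+$ or $x=x_k+\alpha s_k$ satisfies
$$p(x;\mu_k)\le p(x_k;\mu_k)-\nu\alpha\sigma_k^2.\tag{2.5}$$
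Take that point as $x_{k+1}$, preferring $x_k^+$ if both qualify.

---

The intended trial point is the one given by the step formulas of Algorithm AM, with $x_k^+=x_k$ if they are undefined. The optional reduction in Step 3 accommodates the penalty rule [1, (2.10)]. Our analysis holds for all choices in Steps 3 and 4, so the trust region radius and the Hessian approximations may be updated in any way.

## 3. A COUNTEREXAMPLE

Here we run Algorithm AM without modification, with the parameter values of [1, Section 5]. Those that matter are
$$\mu_0=1,\quad\delta_0=10,\quad\tau=0.3,\quad\rho^{\rm s}=\tfrac14,\quad\rho^{\rm vs}=\tfrac34,\quad\gamma_c=\tfrac12,\quad\gamma_e=2.$$
Only the following rules of that algorithm will be needed.

- Each iteration first reduces $\varepsilon_k$ until, in particular, $\mathrm{AC}_k=\mathrm{AC}(x_k,0)$ and $\mathrm{VC}_k=\mathrm{VC}(x_k,0)$.
- If $\mathrm{VC}_k=\emptyset$ and $\|Z_k^Tg\|>\tau$, the iteration is *almost feasible*. In such an iteration, the penalty parameter is unchanged and no stopping test is made.
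- If also $\mathrm{AC}_k=\emptyset$, there is no vertical step. The step is $d_k=Z_kw_k$, where $\|w_k\|\le\delta_k$ and $w_k$ reduces the model $w^TZ_k^Tg+\frac12\mu_kw^TB_kw$ at least as much as the Cauchy point does. Here $B_k$ approximates the projected Hessian of $f$.
- Let $\mathrm{Pred}_k$ be the model reduction, let $\mathrm{Ared}_k:=p(x_k;\mu_k)-p(x_k+d_k;\mu_k)$, and let $\rho_k:=\mathrm{Ared}_k/\mathrm{Pred}_k$. If $\rho_k\ge\frac34$, the step is accepted and the radius is doubled. If $\rho_k<\frac14$, the step is rejected and the radius is halved.

Consider the linear program in $x=(u,v)$
$$\min\ 30u+40v\quad\text{s.t.}\quad 200u\ge0,\quad 200v\ge0,\tag{3.1}$$
whose unique solution is the origin. We allow any $B_k=b_kI$ with $b_k\in[0,1]$. This includes the exact Hessian $B_k=0$, which also satisfies the secant equations of [1], and the identity matrix with which the implementation in [1] starts.

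**Theorem 3.1.** *Apply Algorithm AM to (3.1) from $x_0=(9,32/3)$, with the above parameters and matrices. Then (A1)–(A5) hold, the run is infinite, every iterate is strictly feasible, and $x_k\to(1,0)$. None of (T1)–(T3) occurs.*

*Proof.* Put $\bar x=(1,0)$ and $e=(\frac35,\frac45)$, so that $\|e\|=1$ and $\nabla f=50e$. Suppose that
$$x_k=\bar x+re,\qquad r>0,\qquad \mu_k=1,\qquad \delta_k\le20.$$
Both constraints are positive at $x_k$. Hence $\mathrm{AC}_k=\mathrm{VC}_k=\emptyset$, the matrix $Z_k$ is orthogonal, and $\|Z_k^Tg\|=50$. This exceeds $\tau$, and also the threshold $\tau^2+0.1\tau\cdot50$ of the relative test in [1, (2.26)]. The iteration is therefore almost feasible.

Since $b_k\delta_k<50$, the Cauchy point lies on the boundary of the trust region and is the unique minimizer of the model there. Thus
$$d_k=-\delta_ke,\qquad \mathrm{Pred}_k=50\delta_k-\tfrac12b_k\delta_k^2\in[40\delta_k,\,50\delta_k].$$
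We need two cases.

(a) If $\delta_k<r$, the trial point is feasible. Then $\mathrm{Ared}_k=50\delta_k$ and $\rho_k\ge1$, so the step is accepted and the radius is doubled.

(b) If $\delta_k\ge\frac32r$, the second constraint is violated at the trial point by $160(\delta_k-r)\ge\frac{160}3\delta_k$. Then $\mathrm{Ared}_k\le(50-\frac{160}3)\delta_k<0$, so the step is rejected and the radius is halved.

Let $r_j:=\frac{40}3\,4^{-j}$. We claim that
$$x_{4j}=\bar x+r_je,\qquad\delta_{4j}=\tfrac34r_j,\qquad j=0,1,\dots.$$
This holds for $j=0$. If it holds for $j$, then (a) gives $x_{4j+1}=\bar x+r_{j+1}e$. The next three iterations have radii $6r_{j+1}$, $3r_{j+1}$ and $\frac32r_{j+1}$, all at most $20$, and they are rejected by (b). Hence $x_{4j+4}=\bar x+r_{j+1}e$ and $\delta_{4j+4}=\frac34r_{j+1}$, which proves the claim.

The run is therefore infinite and strictly feasible, which excludes (T1) and (T2). Its only limit point is $\bar x$. Since $c_1(\bar x)>0$, condition (2.1) at $\bar x$ requires $30\mu=200y_1=0$. This is impossible for $\mu>0$, so (T3) is excluded.

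Finally, take $\mathscr X$ to be the open disc of radius $20$ about the origin. Then (A1)–(A3) are immediate. Assumption (A4) holds because the constraint gradients are constant and independent. For $\mu\in[0,1]$, any solution of (2.1) has $y=(0.15\mu,\,0.2\mu)\in[0,1]^2$. Every stationary point is thus a first-order point, and (A5) holds. □

**Remark 3.1.** The example locates the error in [1]. Lemma 3.5 there asserts that $|\mathrm{Ared}_k-\mathrm{Pred}_k|=O(\delta_k^2)$. In the rejected iterations above, this quantity is at least $40\delta_k$, while $\delta_k\to0$. The proof of that lemma applies Taylor's theorem to $\mu f(x)-\sum_{i\in\mathrm{VC}(x,\varepsilon)}c_i(x)$. Contrary to [1, Proposition 2.1(4)], this function is not smooth, because the index set varies with $x$. Lemmas 3.6–3.8 of [1] fail on the same run.

## 4. GLOBAL CONVERGENCE

We now analyze Algorithm S under a single assumption, which follows from (A1) and (A4).

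**Assumption 4.1.** The iterates lie in a compact set $K$, and LICQ holds at every point of $K$.

The first lemma shows that the activity tolerance stays away from zero. Nearby constraints are therefore never overlooked, as they were in Section 3.

**Lemma 4.1.** *Under Assumption 4.1, Step 1 is finite, and there is $\bar\varepsilon>0$ such that $\varepsilon_k\ge\bar\varepsilon$ for all $k$. Moreover, for all $\mu\ge0$,*
$$\|\lambda\|\le\|g\|/\bar\varepsilon,\qquad \|s_k(\mu)\|\le\sigma_k(\mu)/\bar\varepsilon.\tag{4.1}$$

*Proof.* There is $\hat\varepsilon>0$ such that the test in Step 1 succeeds at every $x\in K$ for every tolerance in $(0,\hat\varepsilon]$. Otherwise there would be $t_j\downarrow0$, points $\xi_j\in K$, and unit vectors $q^j\in\mathbb R^m$ supported on $\mathrm{AC}(\xi_j,t_j)$, with $\|\sum_iq_i^j\nabla c_i(\xi_j)\|<t_j$. A limit point $(\xi,q)$ would give a unit vector $q$ supported on $\mathrm{AC}(\xi,0)$ with $\sum_iq_i\nabla c_i(\xi)=0$, contrary to LICQ. So we may take $\bar\varepsilon=\min\{\varepsilon_{-1},\hat\varepsilon/2\}$.

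The matrix $(A_k^TA_k)^{-1}A_k^T$ and its transpose now have norm at most $1/\bar\varepsilon$. This gives (4.1), since the two terms of $s_k(\mu)$ are orthogonal and $\bar\varepsilon\le1$. □

The next lemma shows that $\sigma_k$ measures stationarity. We use the convention $z_i:=0$ for $i\notin\mathrm{AC}_k$.

**Lemma 4.2.** *Let Assumption 4.1 hold. For every $k$ and $\mu\ge0$,*
$$\phi\big(c_i(x_k)+z_i\big)=-y_i\big(c_i(x_k)+z_i\big),\qquad i=1,\dots,m,\tag{4.2}$$
$$\mu\nabla f(x_k)-\sum_{i=1}^my_i\nabla c_i(x_k)=Z_kZ_k^Tg-A_kz.\tag{4.3}$$
*Hence, if $\sigma_k(\mu)=0$, then $x_k$ is a first-order point of $p(\cdot;\mu)$. If $x_k\to x^*$, $\mu_k\to\bar\mu$ and $\sigma_k\to0$ along a subsequence, then $x^*$ is a first-order point of $p(\cdot;\bar\mu)$.*

*Proof.* For $i\notin\mathrm{AC}_k$, (4.2) follows from the definition of $y_i$. For $i\in\mathrm{AC}_k$, put $t=\lambda_i-c_i(x_k)$, so that $c_i(x_k)+z_i=\Pi(t)-t$. This number can be positive only if $y_i=0$, and negative only if $y_i=1$, which proves (4.2). Identity (4.3) follows from $g=A_k\lambda+Z_kZ_k^Tg$ and $z_i=y_i-\lambda_i$.

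If $\sigma_k(\mu)=0$, the two identities reduce to (2.1). For the last assertion, pass to a further subsequence on which $y\in[0,1]^m$ converges. Since the $A_k$ are bounded, taking limits in (4.2) and (4.3) gives (2.1) at $x^*$. □

The third lemma supplies the sufficient decrease.

**Lemma 4.3.** *Under Assumption 4.1, Step 5 is finite, and there is $\bar\alpha>0$ such that $\alpha_k\ge\bar\alpha/2$ for all $k$.*

*Proof.* Take $\mu=\mu_k\le\mu_{-1}$, and evaluate $f$, $c_i$ and their gradients at $x_k$. Define
$$\ell_k(d):=\mu_k(f+\nabla f^Td)+\sum_{i=1}^m\phi(c_i+\nabla c_i^Td).$$
By Taylor's theorem, the compactness of $K$ and the Lipschitz continuity of $\phi$, there is $M>0$, independent of $k$, such that
$$p(x_k+d;\mu_k)\le\ell_k(d)+M\|d\|^2\qquad\text{for }\|d\|\le1.$$

The vectors $g$ are bounded. By (2.2)–(2.3) and (4.1), so are $\lambda$, $z$ and $s_k$. Hence there is $\hat\alpha\in(0,1]$ with $\hat\alpha\|s_k\|\le1$ and $\hat\alpha|\nabla c_i^Ts_k|\le\bar\varepsilon$ for all $i$ and $k$.

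Let $0<\alpha\le\hat\alpha$. For $i\notin\mathrm{AC}_k$ we have $|c_i|>\bar\varepsilon$, so $c_i+\alpha\nabla c_i^Ts_k$ has the same sign as $c_i$. For $i\in\mathrm{AC}_k$ we have $\nabla c_i^Ts_k=z_i$. Convexity, (4.2) and $\phi(c_i)\ge-y_ic_i$ then give
$$\phi(c_i+\alpha z_i)-\phi(c_i)\le\alpha\big(\phi(c_i+z_i)-\phi(c_i)\big)\le-\alpha y_iz_i.$$
Since $g^Ts_k=-\|Z_k^Tg\|^2+\lambda^Tz$, we obtain
$$\ell_k(\alpha s_k)-\ell_k(0)\le\alpha\Big(g^Ts_k-\sum_{i\in\mathrm{AC}_k}y_iz_i\Big)=-\alpha\sigma_k^2.$$
Together with (4.1), this yields
$$p(x_k+\alpha s_k;\mu_k)\le p(x_k;\mu_k)-\alpha\big(1-M\alpha/\bar\varepsilon^{\,2}\big)\sigma_k^2.$$
Thus $x_k+\alpha s_k$ satisfies (2.5) whenever $\alpha\le\bar\alpha:=\min\{\hat\alpha,(1-\nu)\bar\varepsilon^{\,2}/M\}$. □

We can now prove the corrected theorem.

**Theorem 4.1.** *Apply Algorithm S to (NLP) from any starting point, and let Assumption 4.1 hold. Then exactly one of (T1), (T2) and (T3) occurs. In case (T2), $\mu_k\to0$ and every limit point is an infeasible stationary point. In case (T3), every limit point is a KKT point of (NLP).*

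*Proof.* If the algorithm stops, then (T1) holds by Lemma 4.2 and the observations following Definition 2.1. So suppose that the run is infinite. Put
$$\bar\mu:=\lim_k\mu_k,\qquad P_k:=\mu_k\big(f(x_k)-\min_Kf\big)+h(x_k)\ge0.$$
Since $\mu_{k+1}\le\mu_k$, inequality (2.5) and Lemma 4.3 give
$$P_{k+1}\le P_k-\tfrac12\nu\bar\alpha\sigma_k^2.$$
Hence $P_k$ converges and $\sigma_k\to0$. Limit points exist by compactness, and by Lemma 4.2 each of them is a first-order point of $p(\cdot;\bar\mu)$.

*Case $\bar\mu>0$.* Each reduction at least halves the penalty parameter, so only finitely many occur. For large $k$, we therefore have $\mu_{k-1}=\mu_k=\bar\mu$, and (2.4) fails. That is, $\bar\mu h(x_k)\le\sigma_k\to0$. Every limit point is thus feasible, and hence a KKT point. So (T3) holds and (T2) does not.

*Case $\bar\mu=0$.* Clearly (T3) fails. We first show that, for large $k$,
$$\mathrm{VC}_k=\emptyset\quad\Longrightarrow\quad h(x_k)\le\sqrt m\,\sigma_k(\mu)\quad\text{for all }\mu\in[0,\mu_{k-1}].\tag{4.4}$$
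Indeed, if $\mathrm{VC}_k=\emptyset$, then $g=\mu\nabla f(x_k)$, so (4.1) gives $\|\lambda\|\le\frac12$ for large $k$. Every index with $c_i(x_k)<0$ lies in $\mathrm{AC}_k$ and satisfies $\lambda_i-c_i(x_k)\le\frac12+\varepsilon_k\le1$. Hence $y_i\ge\lambda_i-c_i(x_k)$, that is, $z_i\ge-c_i(x_k)$. Summing over these indices proves (4.4).

Once $\mu_{k-1}\le1/\sqrt m$, (4.4) rules out (2.4) whenever $\mathrm{VC}_k=\emptyset$. All late reductions of the penalty parameter therefore occur in infeasible iterations, where $h(x_k)>\bar\varepsilon$. There are infinitely many reductions. Moreover, $h(x_k)$ converges, because $P_k$ converges and $P_k-h(x_k)\to0$. Consequently,
$$\lim_kh(x_k)\ge\bar\varepsilon>0.$$
Since $\sigma_k\to0$, (4.4) with $\mu=\mu_k$ now forces $\mathrm{VC}_k\neq\emptyset$ for all large $k$. Finally, every limit point is an infeasible first-order point of $p(\cdot;0)$, and hence an infeasible stationary point. So (T2) holds. □

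**Remark 4.1.** The safeguard does not reject Newton steps that pass the test of [1]. Such steps are tried when $\mathrm{VC}_k=\emptyset$ and all $\lambda_i\in[0,1]$. In that case $|z_i|\le|c_i(x_k)|\le\frac12$ for $i\in\mathrm{AC}_k$, so
$$\sigma_k^2\le\|Z_k^Tg\|^2+\sum_{i\in\mathrm{AC}_k}|c_i(x_k)|.$$
The test [1, (2.25)] demands a decrease of $c_2$ times the right-hand side, where $c_2$ is a constant. If $\nu\le c_2$, any trial point passing that test satisfies (2.5) with $\alpha=1$.

## 5. CONCLUDING REMARKS

The global convergence theorem of [1] does not hold for the algorithm stated there. That algorithm ignores constraints that are close to active without being exactly active, and it can jam even on a linear program. For the modified Algorithm S, all three alternatives of the theorem, including their mutual exclusivity, were established for iterates in a compact set on which LICQ holds. Assumptions (A2) and (A5) were not needed, and the conclusions in the infinite cases hold at every limit point. We have not studied the local rate of convergence or the numerical performance of Algorithm S.
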